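# Adaptive estimation of a conditional density with covariate-dependent bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernel estimate of a conditional density has one bandwidth for the response and one for the covariate. We ask how well the data can imitate an oracle that picks the $L_1$–optimal response bandwidth separately at every value of the covariate. Nothing is assumed about the conditional density. If the covariate has a density bounded away from zero and infinity on a cube, our estimate loses at most a factor of order $\log n$ against this oracle, and no estimate does better. For arbitrary distributions of a $d$-dimensional covariate, the same estimate attains, up to logarithms, the power $1/2$ of the oracle's error for $d=1$ and the power $1/6$ for $d=2$. Both powers are optimal, and for $d\ge3$ no positive power is attainable. An oracle that picks the covariate bandwidth locally cannot be imitated at all.

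*AMS classification:* Primary 62G07; secondary 62G20, 60J10.

*Key words and phrases:* Conditional density estimation, $L_1$–error, local bandwidth, oracle inequality, lower bounds, reversible Markov chains.

## 1 Introduction

By the Lemma of Scheffé, estimating a distribution with a density uniformly over all Borel sets amounts to estimating that density in $L_1$. The same holds for the conditional distribution of a real response $Y$ given an $\mathbb R^d$–valued covariate $X$. Let $\mu$ be the distribution of $X$, and let $f_x=f(\cdot,x)$ be the density of $Y$ given $X=x$. We judge an estimate $g_n$ based on independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$ by

$$L_n(g_n)=\mathbf E\int\|g_n(\cdot,x)-f_x\|\,\mu(dx),$$

where $\|\cdot\|$ is the $L_1$–norm. With the naive kernel $K_h=\frac1{2h}\mathbb 1_{[-h,h]}$, the estimate of Rosenblatt (1969) is

$$f_{n,h,H}(y,x)=\frac{\sum_{i=1}^n\mathbb 1_{\{|X_i-x|\le H\}}K_h(y-Y_i)}{\sum_{i=1}^n\mathbb 1_{\{|X_i-x|\le H\}}}\qquad(0/0=0).$$

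Its error at the point $x$ is $R_n(x,h,H)=\mathbf E\|f_{n,h,H}(\cdot,x)-f_x\|$.

For ordinary densities, the combinatorial method of Devroye and Lugosi (1996, 1997) selects a bandwidth that is asymptotically optimal up to a constant, whatever the density. Bott and Kohler (2014) carried this over to conditional densities. For every distribution, their estimate has error at most

$$5\inf_{H>0}\ \inf_{h\in[1/n,n]}\int R_{\lceil n/2\rceil}(x,h,H)\,\mu(dx)+O\big(\sqrt{\log n/n}\big).\tag{1}$$

Li, Neykov and Balakrishnan (2022) give a related rule for finitely many arbitrary candidates.

In (1) a single $h$ has to serve all densities $f_x$, although their scales and shapes may differ widely. One would rather have the infimum inside the integral, that is, compete with

$$R_n(H)=\int\min_{h\in[1/n,n]}R_n(x,h,H)\,\mu(dx)\qquad\text{and}\qquad R_n^*=\inf_{H>0}R_n(H).$$

This oracle has a free parameter for every $x$, while for continuous $X$ each $f_x$ is observed at most once. Counting arguments are therefore of no use. Moreover, Devroye and Lugosi (2000) proved that the corresponding problem for a location-dependent bandwidth in ordinary density estimation has no solution with a bounded factor.

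Locally adaptive conditional density estimates do exist. Akakpo and Lacour (2011) select partitions, and Bertin, Lacour and Rivoirard (2016) apply the method of Goldenshluger and Lepski (2011) at a fixed $x$. These results concern the $L_2$–error, need boundedness conditions, and are stated in terms of approximation errors or majorants of the bias. They do not compare with $R_n^*$, which can be far smaller than such majorants: the oracle can use the bias in $y$ to cancel the bias in $x$.

In this paper we determine the price of moving the infimum inside the integral. For regular designs it is a factor of exact order $\log n$. For arbitrary designs it is a power that depends on the dimension, and dimension three is critical.

The selection steps of our estimate are standard. The main new tool is an inequality that limits the cancellation of the two biases for every measurable bandwidth function (Lemma 2). It is in the spirit of the strong converse inequalities of Ditzian and Ivanov (1993), and is proved by viewing the kernel weights as a reversible Markov chain. The estimates by cut sets and flows that accompany it are classical for electrical networks (cf. Lyons and Peres (2016)).

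We use the following notation. $|x|$ is the Euclidean norm, $*$ is convolution, and $\delta_0$ is the point mass at zero. For signed measures, $\|\cdot\|$ is the total variation norm. The closed ball of radius $H$ around $x$ is called the window of $x$, and $q(x)$ is its $\mu$–measure. The letter $c$ denotes positive constants that may change at each occurrence and are absolute unless stated otherwise.

Section 2 contains the results, Section 3 an example, and Section 4 the proofs.

## 2 Main results

For a sample of size $N$ from a density $p$ on $\mathbb R$, let $p_{N,h}$ be the kernel estimate with kernel $K_h$, where $p_{0,h}=0$. Put $r_N(h)=\mathbf E\|p_{N,h}-p\|$.

For a sample of size $m\ge2$, let $\tilde p_m$ be the estimate of Devroye and Lugosi. It computes $p_{\lceil m/2\rceil,h}$ for rational $h>0$ from the first half of the sample, and chooses $h$ by the combinatorial method on the second half. For every $p$,

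$$\mathbf E\|\tilde p_m-p\|\le3\inf_{h>0}r_{\lceil m/2\rceil}(h)+c\sqrt{\log m/m}\tag{2}$$

(Devroye and Lugosi (2001), Theorem 10.1 and Chapter 11). Set $\tilde p_0=\tilde p_1=0$.

Our estimate has two stages. For each rational $H>0$ and each $x$, take those of the first $\lceil n/2\rceil$ observations whose covariate lies in the window of $x$. Apply the above estimate to their responses and call the result $\tilde f_H(\cdot,x)$. Thus every $x$ gets its own response bandwidth.

Next we choose $H$ as Bott and Kohler (2014) do, but with the sign functions of Mahalanabis and Štefankovič (2008). Let $s_{H,H'}=\operatorname{sign}(\tilde f_H-\tilde f_{H'})$ and

$$t_{H,H'}(x,y)=\int s_{H,H'}(z,x)\tilde f_H(z,x)\,dz-s_{H,H'}(y,x),\qquad\Delta_H=\sup_{H'}\frac1{\lfloor n/2\rfloor}\sum_{i>\lceil n/2\rceil}t_{H,H'}(X_i,Y_i).$$

Let $\hat H$ be the first positive rational, in a fixed enumeration, with $\Delta_{\hat H}<\inf_H\Delta_H+1/n$. Our estimate is $\hat f_n=\tilde f_{\hat H}$.

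The design enters our first result only through

$$\kappa(H)=\frac{\operatorname{ess\,sup}_\mu q}{\operatorname{ess\,inf}_\mu q}\in[1,\infty].$$

**Theorem 1** *For all $d$, all $n>1$, all distributions with a conditional density and all $H>0$ with $\kappa(H)<\infty$,*

$$L_n(\hat f_n)\le c\,\kappa(H)\log\big(n\kappa(H)\big)\,R_n(H).$$

*In particular, if $X$ has a density on $[0,1]^d$ with values in $[1/a,a]$, then for every conditional density*

$$L_n(\hat f_n)\le c(a,d)\cdot\log n\cdot R_n^*.$$

The logarithm cannot be avoided by any estimate, not even asymptotically for a fixed distribution.

**Theorem 2** *Let $X$ be uniform on $[0,1]^d$. There is $c(d)>0$ such that for every sequence of estimates $g_n$ there is a conditional density, bounded by one and Lipschitz in $y$, with*

$$L_n(g_n)\ge c(d)\cdot\log n\cdot R_n^*\qquad\text{for infinitely many }n.$$

The next theorem makes no assumption on the design.

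**Theorem 3** *Let $\gamma_1=1/2$, $\gamma_2=1/6$ and $\gamma_d=0$ for $d\ge3$.*

*a) For all $n>1$ and all distributions with a conditional density,*

$$L_n(\hat f_n)\le c\,(\log n)^2\,(R_n^*)^{\gamma_d}.$$

*b) For every $\gamma>\gamma_d$ there is $\alpha>0$ with the following property. For all large $n$ and every estimate $g_n$, there is a distribution of $(X,Y)$ with a density such that*

$$L_n(g_n)>n^\alpha\,(R_n^*)^\gamma.$$

Finally, the infimum over $H$ cannot be moved inside the integral.

**Theorem 4** *Let $X$ be uniform on $[0,1]$. For every $n$ and every estimate $g_n$ there is a conditional density with*

$$L_n(g_n)\ge\frac1{54}\qquad\text{and}\qquad\int_0^1\inf_{H>0}R_n(x,n^{-1/5},H)\,dx\le c\,n^{-2/5}.$$

**Remark 1.** The oracle uses all $n$ observations, and the upper bounds have no additive remainder. The range $[1/n,n]$ is the one in (1). Replacing it by $[n^{-A},n^A]$ with fixed $A\ge1$ changes only the constants.

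**Remark 2.** The factor $\kappa(H)$ in Theorem 1 is necessary. In the proof of Theorem 3 b) for $d=1$, we have $L_n(g_n)\ge c\,\kappa(H)R_n(H)$ with $\kappa(H)$ growing like a power of $n$. We do not claim that the power of the logarithm in Theorem 3 a) is optimal.

**Remark 3.** Suppose the windows are replaced by the cells of a partition, as in Györfi and Kohler (2007), chosen among at most $n$ given partitions. Then the chain in Lemma 2 is reversible with respect to $\mu$ itself. The proof of Theorem 1 then gives the factor $c\log n$ for every design in every dimension.

## 3 An example

We first record two bounds that are also needed later. Let $\psi$ be the triangular density on $[-1,1]$. Since $\|\psi''\|=4$, Taylor's formula gives

$$\|K_h*p-p\|\le h^2\quad\text{whenever $p$ is the convolution of $\psi$ with a probability measure.}\tag{3}$$

The number $N$ of observations in the window of $x$ is binomial with parameters $n$ and $q(x)$. Given their indices, their responses are independent with density

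$$p_x=\frac1{q(x)}\int_{|z-x|\le H}f_z\,\mu(dz).$$

If $\int y^2p_x(y)\,dy\le s^2$, then

$$R_n(x,h,H)\le\|K_h*p_x-f_x\|+3\sqrt{\frac{1+s/h}{n\,q(x)}}.\tag{4}$$

Indeed, the Cauchy–Schwarz inequality with weight $(s+h)^2+y^2$ yields $\int\sqrt{K_h*p_x}\le3\sqrt{s+h}$. Given $N\ge1$, the stochastic error is at most $(2hN)^{-1/2}\int\sqrt{K_h*p_x}\le3\sqrt{(1+s/h)/(N+1)}$. The last expression also bounds the whole error for $N=0$, and $\mathbf E(N+1)^{-1}\le1/(nq(x))$.

Now let $X$ be uniform on $[0,1]$ and $Y=\sigma(X)Z$, where $Z$ is independent of $X$ with density $\psi$. Let $\sigma=n^{-3/4}$ on $[0,1/2]$ and $\sigma=n^{3/4}$ elsewhere.

If $h\ge n^{-1/2}$, the kernel estimate puts mass at most $n^{-1/4}$ on the support of $f_x$ for $x\le1/2$. If $h<n^{-1/2}$, its support has $f_x$–probability at most $2n^{-1/4}$ for $x>1/2$. So every global pair $(h,H)$ has error at least $1/2-n^{-1/4}$.

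In contrast, (3) and (4) with $H=n^{-2/7}$ and $h=\sigma(x)n^{-1/7}$ give $R_n^*\le c\,n^{-2/7}$. By Theorem 1, $L_n(\hat f_n)\le c\,n^{-2/7}\log n$.

## 4 Proofs

The upper bounds start from the following lemma, in which

$$B(H)=\int\|p_x-f_x\|\,\mu(dx)$$

is the bias caused by smoothing in $x$ alone.

**Lemma 1** *For all $n>1$ and $H>0$,*

$$L_n(\hat f_n)\le c\,\big(R_n(H)+B(H)\big)\qquad\text{and}\qquad R_n(H)+B(H)\ge c\,n^{-2/5}.$$

**Proof.** *Step 1:* We show that for all $p$, $h$ and $N\ge0$,

$$r_N(h)\ge c\,(N+1)^{-2/5}.\tag{5}$$

This is a finite sample version of a bound of Devroye and Penrod (1984). We may assume $N\ge1$ and, by scaling, $h=1$. Put $\beta=\|K_h*p-p\|$ and $V_N=\mathbf E\|p_{N,h}-K_h*p\|$. By Jensen's inequality $\beta\le r_N(h)$, and hence $V_N\le2r_N(h)$.

For $|t|\le1$ we have $1-\sin(t)/t\ge t^2/7$, so the characteristic function of $p$ satisfies $|\hat p(t)|\le\min\{1,7\beta/t^2\}$. By the inequality of Esseen (1966),

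$$u(y):=\int_{y-1}^{y+1}p\le c\int_{-1}^1|\hat p(t)|\,dt\le c\sqrt\beta.$$

Hence either $\beta\ge c$ and we are done, or $u\le1/2$ everywhere.

A centered binomial variable with variance $v$ has fourth moment at most $3v^2+v$. By Hölder's inequality, its absolute mean is at least $v/\sqrt{1+3v}$. Since $2Np_{N,1}(y)$ is binomial with parameters $N$ and $u(y)$, and $\int u=2$,

$$V_N\ge\int\frac{u(y)}{4\sqrt{1+3Nu(y)}}\,dy\ge\frac1{2\sqrt{1+cN\sqrt\beta}}.$$

Thus $\beta\ge N^{-2/5}$ or $V_N\ge cN^{-2/5}$, which proves (5).

*Step 2:* By Jensen's inequality, $NV_N$ is nondecreasing in $N$. So for $1\le l\le N$,

$$r_l(h)\le\beta+(N/l)V_N\le3(N/l)\,r_N(h).$$

By (2) and (5), the expected error of $\tilde p_m$ is at most $c\,r_l(h)$, where $l=\max\{1,\lceil m/2\rceil\}$. Therefore

$$\mathbf E\|\tilde p_m-p\|\le c\,\frac{N+1}{m+1}\,r_N(h)\qquad(0\le m\le N),\tag{6}$$

the case $N=0$ being trivial.

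*Step 3:* Fix $x$ with $q(x)>0$ and take $p=p_x$. Let $N$ be the number of observations in the window, and let $N'$ be their number among the first $k=\lceil n/2\rceil$. Given $N$, the variable $N'$ is hypergeometric, and

$$\mathbf E\Big\{\frac1{N'+1}\,\Big|\,N\Big\}=\sum_{j\ge0}\frac{\binom{k+1}{j+1}\binom{n-k}{N-j}}{(k+1)\binom nN}\le\frac{n+1}{(k+1)(N+1)}\le\frac2{N+1}.$$

By (6), $\mathbf E\|\tilde f_H(\cdot,x)-p_x\|\le c\,\mathbf Er_N(h)$ for every $h$. By (5) and the triangle inequality,

$$c\,n^{-2/5}\le\mathbf Er_N(h)\le R_n(x,h,H)+\|p_x-f_x\|.$$

Minimizing over $h$ and integrating gives the second assertion, and also $L_n(\tilde f_H)\le c\,(R_n(H)+B(H))$.

*Step 4:* Condition on the first half of the data and write $\|g\|_\mu=\int\|g(\cdot,x)\|\,\mu(dx)$. The mean of $t_{H,H'}(X,Y)$ is at most $\|\tilde f_H-f\|_\mu$. The means of $t_{H,H'}$ and $t_{H',H}$ add up to $\|\tilde f_H-\tilde f_{H'}\|_\mu$. Let $\Delta$ be the supremum over $H,H'$ of the distance between the empirical and the true mean of $t_{H,H'}$. Then

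$$\|\tilde f_{\hat H}-\tilde f_H\|_\mu\le\Delta_{\hat H}+\Delta_H+2\Delta\le2\|\tilde f_H-f\|_\mu+4\Delta+1/n.$$

The functions $\tilde f_H(\cdot,X_i)$ depend on $H$ only through the indicators $\mathbb 1_{\{|X_i-X_j|\le H\}}$. So the functions $t_{H,H'}$, which are bounded by 2, have at most $(n^2+1)^2$ different restrictions to the second half of the data. Symmetrization and Hoeffding's inequality give $\mathbf E\Delta\le c\sqrt{\log n/n}\le c\,n^{-2/5}$.

With Step 3, this proves the first assertion for rational $H$. Since the windows are closed, $R_n(H)+B(H)$ is right-continuous in $H$, and the assertion follows for all $H$. □

Fix $H$. Let $h(x)$ be a measurable minimizer of the continuous function $R_n(x,\cdot,H)$ on $[1/n,n]$, and put

$$e(x)=\|K_{h(x)}*p_x-f_x\|,\qquad b(x)=\|K_{h(x)}*p_x-p_x\|.$$

Given a nonempty window, the expected error at $x$ is at least $e(x)$ by Jensen's inequality. Given an empty window, it is $1\ge e(x)/2$. Hence

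$$\int e\,d\mu\le2R_n(H)\qquad\text{and}\qquad R_n(H)+B(H)\le3R_n(H)+\int b\,d\mu.\tag{7}$$

It remains to bound $b$ in terms of $e$. For $T\in\mathbb N$ let $\Lambda=4+4\log(Tn^4)$.

**Proof of Theorem 1.** Write $\kappa=\kappa(H)$. Lemma 2 below, with $\varphi\equiv1$, gives $\int b\,d\mu\le\kappa\Lambda\int(e+1/T)\,d\mu$. By (7),

$$R_n(H)+B(H)\le3\kappa\Lambda R_n(H)+\kappa\Lambda/T.$$

Take $T=\lceil(c_0n\kappa)^6\rceil$ with a large absolute constant $c_0$. By the second part of Lemma 1, the last term is then at most half of the left-hand side. The first part of Lemma 1 yields the assertion.

In the special case, $q(x)/\min\{H,1\}^d$ is bounded above and below on the cube by positive constants depending only on $a$ and $d$. So $\kappa(H)$ is bounded uniformly in $H$. □

Define the finite measure $\pi(dx)=q(x)\mu(dx)$ and the form

$$\mathcal E(\varphi,\chi)=\frac12\iint_{|x-z|\le H}\big(\varphi(x)-\varphi(z)\big)\big(\chi(x)-\chi(z)\big)\,\mu(dx)\mu(dz).$$

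**Lemma 2** *Let $\varphi:\mathbb R^d\to[0,1]$ be measurable, $A=\{\varphi=1\}$ and $U=\{\varphi>0\}$. For all $T\in\mathbb N$,*

$$\int_Ab\,d\pi\le\Lambda\Big(\int_U\big(e+\tfrac1T\big)\,d\pi+\mathcal E(\varphi,\varphi)\Big).$$

**Proof.** *Step 1:* Let $\xi_0,\xi_1,\dots$ be the Markov chain on the support of $\mu$ with transition kernel

$$W(x,dz)=\mathbb 1_{\{|x-z|\le H\}}\,\mu(dz)/q(x).$$

The measure $\pi(dx)W(x,dz)$ is symmetric, so the chain is reversible with respect to $\pi$. Put

$$\tau=\min\{m\ge1:\xi_m\notin U\},\qquad\nu_m=K_{h(\xi_1)}*\dots*K_{h(\xi_m)},\qquad\nu_0=\delta_0.$$

We have $p_x=\mathbf E_xf_{\xi_1}$ and $f_z=\varepsilon_z+K_{h(z)}*p_z$, where $\|\varepsilon_z\|=e(z)$. Induction on $M\ge0$ gives

$$p_x=\mathbf E_x\Big\{\sum_{m=1}^M\nu_{m-1}*\big(\mathbb 1_{\{\tau>m\}}\varepsilon_{\xi_m}+\mathbb 1_{\{\tau=m\}}f_{\xi_m}\big)+\mathbb 1_{\{\tau>M\}}\,\nu_M*p_{\xi_M}\Big\}.$$

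*Step 2:* Convolve this identity with $K_{h(x)}-\delta_0$, take norms, and integrate over $x\in A$ with respect to $\pi$. In the $m$-th summand, reverse the path $(\xi_0,\dots,\xi_m)$. The factor $\|(K_{h(\xi_0)}-\delta_0)*\nu_{m-1}\|$ then becomes

$$a_m:=\|\nu_m-\nu_{m-1}\|.$$

The factor $\mathbb 1_{\{\tau>m\}}e(\xi_m)$ becomes at most $\mathbb 1_U(\xi_0)e(\xi_0)$. The event $\{\xi_0\in A,\tau=m\}$ becomes a subset of

$$G=\{\xi_0\notin U,\text{ and }\xi_1,\xi_2,\dots\text{ visits }A\text{ before }U^c\}.$$

In the last term we have $\xi_M\in U$, and we replace $(\xi_0,\dots,\xi_M)$ by $(\xi_{M+1},\dots,\xi_1)$. Writing $\mathbf E_\pi=\int\mathbf E_x\,\pi(dx)$, we obtain

$$\int_Ab\,d\pi\le\mathbf E_\pi\Big\{\big(\mathbb 1_U(\xi_0)e(\xi_0)+\mathbb 1_G\big)\sum_{m=1}^Ma_m+\mathbb 1_U(\xi_1)\,a_{M+1}\Big\}.$$

By Lemma 3 below, $a_1+\dots+a_T\le\Lambda$ on every path. Averaging over $M=0,\dots,T-1$ yields

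$$\int_Ab\,d\pi\le\Lambda\Big(\int_Ue\,d\pi+\mathbf E_\pi\mathbb 1_G+\frac{\pi(U)}T\Big).$$

*Step 3:* The bound $\mathbf E_\pi\mathbb 1_G\le\mathcal E(\varphi,\varphi)$ is Dirichlet's principle, whose proof we recall. Let $v(x)$ be the probability that the chain started at $x$ visits $A$ before $U^c$, time zero included. Then $v=1$ on $A$, $v=0$ on $U^c$, and $Wv=v$ on $U\setminus A$. Also $\int(v-Wv)\,d\pi=0$. For both $\chi=\varphi$ and $\chi=v$ we therefore have

$$\mathcal E(\chi,v)=\int\chi\,(v-Wv)\,d\pi=\int(1-\chi)(Wv-v)\,d\pi=\int_{U^c}Wv\,d\pi=\mathbf E_\pi\mathbb 1_G.$$

Now use $\mathcal E(\varphi,v)^2\le\mathcal E(\varphi,\varphi)\,\mathcal E(v,v)$. □

**Lemma 3** *Let $h_1,\dots,h_T\in[1/n,n]$, $\nu_0=\delta_0$ and $\nu_m=K_{h_1}*\dots*K_{h_m}$. Then*

$$\sum_{m=1}^T\|\nu_m-\nu_{m-1}\|\le\Lambda.$$

**Proof.** The first two terms contribute at most 4. Put $h_1$ and $h_2$ into two different groups. Add each further $h_m$ to the group that currently has the smaller sum of squares.

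Just before $h_m$ is added, let $\sigma_1^2\le\sigma_2^2$ be the two sums of squares. Let $\rho_1,\rho_2$ be the convolutions of the kernels in the two groups, so that $\nu_{m-1}=\rho_1*\rho_2$. Each $\rho_i$ is a symmetric log-concave density with variance $\sigma_i^2/3$. For such a density, the squared maximum times the variance is at most $1/2$ (Hensley (1980)). Hence its distributional derivative satisfies $\|\rho_i'\|=2\rho_i(0)\le\sqrt6/\sigma_i$. By Taylor's formula,

$$\|\nu_m-\nu_{m-1}\|\le\frac{h_m^2}6\,\|\rho_1'*\rho_2'\|\le\frac{h_m^2}{\sigma_1\sigma_2}\le\frac{h_m^2}{\sigma_1^2}.$$

The left-hand side is also at most 2, and $\min\{2,u\}\le2\log(1+u)$. So it is at most twice the increase of $\log(\sigma_1^2\sigma_2^2)$ in this step. The product $\sigma_1^2\sigma_2^2$ is at least $n^{-4}$ at the start and at most $T^2n^4$ at the end. Summing gives the assertion. □

**Proof of Theorem 3 a).** For $d\ge3$ the assertion follows from $L_n(\hat f_n)\le2$. Let $d\le2$ and $\epsilon=\int(e+1/T)\,d\mu$. We will show

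$$\int b\,d\mu\le8R_n(H)+c\,\Lambda^2\epsilon^{\gamma_d}.\tag{8}$$

Together with (7), this gives $R_n(H)+B(H)\le c\Lambda^2(R_n(H)^{\gamma_d}+T^{-1/6})$. For $T=\lceil(c_0n)^6\rceil$, the last term is absorbed as in the proof of Theorem 1, and Lemma 1 completes the proof. Since $b\le2$, we may assume $\epsilon\le1/4$ in proving (8).

*The case $d=1$.* Put $D=\epsilon^{-1/2}\ge2$ and fix $\lambda>0$. Let $C$ be a nonempty compact subset of $\{\lambda<q\le2\lambda\}$. Call an interval $[kH,(k+1)H)$, $k\in\mathbb Z$, heavy if it meets $\{q>D\lambda\}$. A heavy interval and its two neighbors together have mass above $D\lambda$, so there are at most $3/(D\lambda)$ heavy intervals.

Let $O$ be the union of those components of $\mathbb R\setminus C$ that meet a heavy interval, and let $\varphi=1-\mathbb 1_O$. Then $\varphi=1$ on $C$, and $q\le D\lambda$ on $\{\varphi>0\}$.

Suppose $z\in O$, $x\notin O$ and $|x-z|\le H$. Then an endpoint of the component of $z$ lies between $x$ and $z$, and its window contains both points. For some heavy interval, this endpoint is either a point of $C$ in the closure of the interval or the nearest point of $C$ on one of its sides. For each heavy interval, the windows of all these points are covered by four windows centered in $C$, of total mass at most $8\lambda$. Hence

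$$\mathcal E(\varphi,\varphi)\le(8\lambda)^2\cdot\frac3{D\lambda}=\frac{192\lambda}D.$$

By Lemma 2, $\lambda\int_Cb\,d\mu\le\Lambda(D\lambda\epsilon+192\lambda/D)$. By inner regularity,

$$\int_{\{\lambda<q\le2\lambda\}}b\,d\mu\le193\,\Lambda\sqrt\epsilon.$$

Sum this over $\lambda=2^{-j}$, $j=1,\dots,\lceil\log_2n\rceil$. At the remaining points $q(x)\le1/n$, so the window is empty with probability at least $1/4$. There $b(x)\le2\le8R_n(x,h(x),H)$. This proves (8).

*The case $d=2$.* Let $r=\lceil\epsilon^{-1/3}\rceil$ and tile the plane by squares $Q$ of side $rH$. Let $Q_t$ be the set of points within distance $tH$ of $Q$ in the maximum norm, and put $Q^+=Q_{2r+1}$.

At least half of the rings $Q_{2j}\setminus Q_{2j-2}$, $j=1,\dots,r$, have mass at most $2\mu(Q^+)/r$. Let $\varphi$ be the average of $\mathbb 1_{Q_{2j-1}}$ over these $j$. If $|x-z|\le H$ and exactly one of $x,z$ lies in $Q_{2j-1}$, then both lie in the $j$-th ring. Hence $\mathcal E(\varphi,\varphi)\le8\mu(Q^+)^2/r^3$. Moreover, $\varphi=1$ on $Q$, and $q\le\mu(Q^+)$ on $\{\varphi>0\}$.

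Dividing $Q$ into squares of side $H/2$ shows $\int_Qq^{-1}\,d\mu\le4r^2$. By the Cauchy–Schwarz inequality, $b\le2$ and Lemma 2,

$$\Big(\int_Qb\,d\mu\Big)^2\le8r^2\int_Qb\,d\pi\le8r^2\Lambda\Big(\mu(Q^+)\int_{Q^+}\big(e+\tfrac1T\big)\,d\mu+\frac{8\mu(Q^+)^2}{r^3}\Big).$$

Each point lies in at most 64 of the sets $Q^+$. Taking square roots, summing over $Q$ and applying the Cauchy–Schwarz inequality again, we get

$$\int b\,d\mu\le c\sqrt\Lambda\,\big(r\sqrt\epsilon+r^{-1/2}\big)\le c\sqrt\Lambda\,\epsilon^{1/6}.\qquad\square$$

The lower bounds use the familiar device of hiding random labels in small cells (cf. Theorem 2.2 in Li, Neykov and Balakrishnan (2022)).

Fix $n$, $H$, $\mu$ and finitely many disjoint sets $D_i$ on which $\mu$ has no atoms. For each $i$ let $f^{i,0},\dots,f^{i,k}$ be densities, and let $\omega_0,\dots,\omega_k$ be a probability vector with $\omega_0=1/2$. Cut the sets $D_i$ into finitely many cells of mass at most $\zeta$. Give each cell independently the label $l$ with probability $\omega_l$, and put $f_x=f^{i,l}$ on a cell of $D_i$ with label $l$. Outside the sets $D_i$, let $f$ be fixed. Let $\bar f_x$ and $\bar p_x$ be the means of $f_x$ and $p_x$ over the labels, and put

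$$\delta=\sum_i\mu(D_i)\sum_{l\ge1}\omega_l\,\|f^{i,l}-f^{i,0}\|.$$

**Lemma 4** *As $\zeta\to0$, the probability over the labels that*

$$L_n(g_n)\ge\delta/2\qquad\text{and}\qquad\int\|p_x-\bar p_x\|\,\mu(dx)\le1/n$$

*tends to one, uniformly in the estimate $g_n$ and in the choice of $f$ outside the sets $D_i$.*

**Proof.** Let $L'\le L_n(g_n)$ be the risk with the loss at each $x$ truncated at 2. With probability at least $1-n\zeta$, the cell of $x$ contains no observation. On this event its label is independent of the sample. Since $\omega_0=\sum_{l\ge1}\omega_l$, the triangle inequality shows that the mean of $L'$ is at least $(1-n\zeta)\delta$.

Changing the label of one cell $C$ changes $L'$ by at most $2(n+1)\mu(C)$. By the Efron–Stein inequality, the variance of $L'$ is at most $4(n+1)^2\zeta$. This gives the first claim.

The weight of each $f^{i,l}$ in the mixture $p_x$ has variance at most $\zeta/q(x)$. The second claim follows by dominated convergence and Markov's inequality. □

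**Proof of Theorem 2.** *Step 1:* Fix $J\in\mathbb N$ and put $h_l=64^l$. Let $l_1,l_2,\dots$ be independent, equal to $l$ with probability $2^{-l}$ for $1\le l\le J$ and to $J+1$ with probability $2^{-J}$. Let $\tau$ be the first index with $l_\tau=J+1$. Define $p$ as the density of

$$S=Z+\sum_{i<\tau}h_{l_i}U_i,$$

where $Z$ has density $\psi$, the $U_i$ are uniform on $[-1,1]$, and $Z$, the $U_i$ and the $l_i$ are independent. Conditioning on $l_1$ gives

$$p=\sum_{l=1}^J2^{-l}K_{h_l}*p+2^{-J}\psi.\tag{9}$$

Also $\mathbf ES^2\le1+\frac13\sum_l2^{J-l}h_l^2\le64^{2J}$. We claim that

$$\|K_{h_l}*p-p\|\ge2^{l-J-2}\qquad(1\le l\le J).\tag{10}$$

Let $M=\max_{i<\tau}l_i$, with $M=0$ if $\tau=1$. We have $M<l$ exactly when the first $l_i\ge l$ equals $J+1$. This event has probability $2^{l-1-J}$ and is independent of the part of the sequence before that index. On average, that part contains $2^{l-1-j}$ entries equal to $j$ for each $j<l$. Thus

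$$\mathbf E\{|S|\mid M<l\}\le\sum_{j=0}^{l-1}2^{l-1-j}64^j\le2\cdot64^{l-1}.$$

For $I=[-4\cdot64^{l-1},4\cdot64^{l-1}]$, Markov's inequality gives $\int_Ip\ge2^{l-J-2}$.

On the other hand, given the $l_i$, the convolution of $K_{h_l}$ with the law of $S$ is bounded by $1/(2h_{\max\{l,M\}})$. Hence

$$K_{h_l}*p\le\sum_{j=l}^J\frac{2^{j-J}}{2\cdot64^j}\le\frac{2^{l-J}}{64^l},\qquad\text{so}\qquad\int_IK_{h_l}*p\le2^{l-J-3}.$$

The Lemma of Scheffé now gives (10).

We use the following labels:

- $f^0=p$ with $\omega_0=1/2$;
- $f^l=K_{h_l}*p$ with $\omega_l=2^{-l-1}$, for $1\le l\le J$;
- $f^{J+1}=\psi$ with $\omega_{J+1}=2^{-J-1}$.

All these densities are convolutions of $\psi$ with a probability measure. By (9) and (10),

$$\sum_l\omega_lf^l=p\qquad\text{and}\qquad\sum_{l\ge1}\omega_l\|f^l-f^0\|\ge J\,2^{-J-3}.\tag{11}$$

*Step 2:* In this step constants depend on $d$. We choose $J_1<J_2<\dots$ recursively. Put $a_1=1$ and $a_{j+1}=4^{-J_j}$, and let $D_j=(a_{j+1},a_j]\times[0,1]^{d-1}$. Cut $D_j$ into thin parallel slabs and label these cells as in Step 1 with $J=J_j$.

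Suppose $D_1,\dots,D_{j-1}$ have been constructed and have $k$ cells altogether. For $J=J_j$ consider $n=2^{(11+2d)J}$ and $H=4^{-J}$, so that $nq(x)\ge c\,2^{11J}$.

Discard the points with first coordinate at most $a_{j+1}$. Also discard the points within distance $H$ of a hyperplane that separates two earlier cells or bounds $D_j$ in the first coordinate. The discarded set has mass at most $c(k+1)4^{-J}$.

At the other points use $h=h_l$ if $x\in D_j$ has a label $l\in\{1,\dots,J\}$, and $h=2^{-J}$ otherwise. Then (4) applies with $s=2\cdot64^J$, and its last term is at most $c\,4^{-J}$. At these points, $p_x=f_x$ in the earlier cells, and $\bar p_x=p$ in $D_j$ by (11). So by (3), the first term of (4) is at most $4^{-J}+\|p_x-\bar p_x\|$, unless $x\in D_j$ has the label $J+1$. Here the bar denotes the mean over the labels in $D_j$ only. Consequently

$$R_n(H)\le c(k+1)4^{-J}+\int\|p_x-\bar p_x\|\,\mu(dx)+2\mu\{x\in D_j:x\text{ has label }J+1\}.$$

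Choose $J$ so large that $4^{-J}\le a_j/2$ and $c(k+1)4^{-J}+1/n\le2^{-J}a_j/2$. By Lemma 4, (11) and the law of large numbers, we can then make the cells of $D_j$ so thin that, whatever $f$ is outside $D_j$,

$$R_n(H)\le3\cdot2^{-J}\mu(D_j)\qquad\text{and}\qquad L_n(g_n)\ge J\,2^{-J-4}\mu(D_j)$$

hold with probability at least $1-2^{-j}$. By the Borel–Cantelli lemma, for almost every labeling they hold for all large $j$. For these $j$ we have $L_n(g_n)\ge(J/48)R_n^*$, where $J=\log_2n/(11+2d)$. □

**Proof of Theorem 3 b).** We build a design in which the oracle reproduces many hidden labels at sites of low weight, and has essentially no bias except at one heavy site.

*Step 1: The design.* We specify a finite connected set $V\subset\mathbb Z^d$ containing the origin, and weights $m_v>0$. To draw $X$, choose $v\in V$ with probability proportional to $m_v$, and then a uniform point of the ball of radius $1/10$ around $v$. For $H=6/5$, the window of such a point contains the balls of $v$ and of its lattice neighbors, and meets no other ball. For $d>3$ we use the set $V$ of dimension three, so assume $d\le3$ in constructing $V$.

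There will be $Z$ sites called tips. Each tip has exactly one neighbor in $V$, and both have weight $w$. Put $\Phi=Zw^2$, and let $J$ be a large integer.

For $d=1$, take $V=\{0,1,2\}$ with weights $1,w,w$, where $w=2^{-J}$. The only tip is $2$.

For $d\in\{2,3\}$, put $Z=2^{dJ}$ and $\Phi=J^{-4}2^{-3J}$, which determines $w$. For $k\in\{0,\dots,2^J-1\}^d$, obtain $k^{(j)}$ by setting the last $J-j$ binary digits of every coordinate to zero. We define a path from the origin in $J+1$ pieces.

- For $1\le j\le J$, the $j$-th piece leads from $5k^{(j-1)}$ to $5k^{(j)}$, changing one coordinate after another. Its sites are assigned the weight $w_j=31J\sqrt\Phi\,2^{(J-j-dj)/2}\ge w$.
- The last piece runs from $5k$ two steps in the first coordinate direction and then two steps in the second. Its sites are assigned the weight $w$, and it ends in a tip.

Let $V$ be the union of all these paths. The origin is also assigned the weight 1, and $m_v$ is the largest weight assigned to $v$. The first $J$ pieces contain only sites with at most one coordinate not divisible by 5. So the tips have the required property.

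The total weight is at least 1. For $d\in\{2,3\}$ it is at most

$$1+5Zw+cJ\sqrt\Phi\sum_{j=1}^J2^{dj/2+3(J-j)/2}\le c,$$

and for $d=1$ it is at most 3.

*Step 2: An inequality on $V$.* For $u:V\to\mathbb R$, let $\bar u$ be the average of $u$ over the tips, and let

$$E(u)=\sum_{\{v,v'\}}m_vm_{v'}\big(u(v)-u(v')\big)^2,$$

where the sum runs over the lattice edges in $V$. We claim that

$$|u(0)-\bar u|\le3\sqrt{E(u)/\Phi}.\tag{12}$$

For $d=1$ this follows from the Cauchy–Schwarz inequality. For $d\in\{2,3\}$, sum the increments of $u$ along each path and average over $k$.

The $j$-th pieces use at most $5d\,2^{dj}2^{J-j}$ edges. Pieces with different $k^{(j-1)}$ are disjoint, so each edge lies on the $j$-th piece for at most a fraction $2^{-d(j-1)}$ of all $k$. By the Cauchy–Schwarz inequality, these pieces contribute at most

$$\frac{\big(5d\,2^{dj}2^{J-j}\big)^{1/2}\,2^{-d(j-1)}}{w_j}\sqrt{E(u)}\le\frac1J\sqrt{E(u)/\Phi}.$$

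The last pieces use $4Z$ edges, each for one $k$, and contribute at most $2\sqrt{E(u)/\Phi}$. This proves (12).

*Step 3: The densities.* The kernel $W$ induces a Markov chain on $V$. It is reversible with respect to $\pi_v=m_v\sum_{|v'-v|\le1}m_{v'}$, and $\pi_z=2w^2$ at each tip $z$. Toss a fair coin at every visit to a tip, time zero included. Let $N$ be the number of heads before the chain reaches the origin. With $K_{20}^{*N}$ denoting the $N$-fold convolution, put

$$\bar f_v=\psi*\mathbf E_vK_{20}^{*N},\qquad\bar p_v=(W\bar f)_v.$$

Then $\bar f_0=\psi$, and $\bar f_z=(\bar p_z+K_{20}*\bar p_z)/2$ at each tip $z$. At all other sites $\bar f_v=\bar p_v$.

On the ball of a tip $z$ we use two equally likely labels, with densities $\bar p_z$ and $K_{20}*\bar p_z$. On the ball of any other site $v$ we set $f_x=\bar f_v$. This agrees with the notation of Lemma 4.

Let $u(v)=\mathbf P_v\{N=0\}$. Then $u(0)=1$, $Wu=2u$ at the tips, and $Wu=u$ at all other sites except the origin. Since $\sum_v\pi_v(u-Wu)(v)=0$,

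$$\pi_0\big(1-Wu(0)\big)=2\Phi\bar u\qquad\text{and}\qquad E(u)=\sum_v\pi_v\,u(v)\,(u-Wu)(v)\le2\Phi\bar u.\tag{13}$$

By (12), $1-\bar u\le3\sqrt{2\bar u}$, which forces $\bar u\ge1/20$.

The density $\bar p_z$ puts mass at least $Wu(z)=2u(z)$ on $[-1,1]$, whereas $K_{20}*\bar p_z$ puts at most $1/20$ there. So the average of $\|K_{20}*\bar p_z-\bar p_z\|$ over the tips is at least $1/20$. By Lemma 4, there is a labeling with

$$L_n(g_n)\ge c\,Zw=c\sqrt{Z\Phi}\qquad\text{and}\qquad\int\|p_x-\bar p_x\|\,\mu(dx)\le1/n.$$

*Step 4: The oracle.* Use $h=20$ on the cells with density $K_{20}*\bar p_z$, and $h=4^{-J}$ elsewhere. At the origin, (13) and $\pi_0\ge1$ give

$$\|\bar p_0-\psi\|\le2\big(1-Wu(0)\big)\le4\Phi.$$

By the commute time identity, the expected time to reach the origin is at most $|V|\,w^{-2}\sum_v\pi_v\le2^{cJ}$. So all conditional densities have second moment at most $2^{cJ}$. Also $q\ge cw\ge2^{-cJ}$ on the support of $\mu$. By (3) and (4),

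$$R_n^*\le4\Phi+16^{-J}+\frac1n+\frac{2^{cJ}}{\sqrt n}\le c\,\Phi,$$

provided $J=\lfloor c_1\log n\rfloor$ with a sufficiently small constant $c_1>0$.

For $d=1$ we have shown $L_n(g_n)\ge c\,2^{-J}$ and $R_n^*\le c\,2^{-2J}$. For $d\in\{2,3\}$ we have shown $L_n(g_n)\ge cJ^{-2}2^{-(3-d)J/2}$ and $R_n^*\le c\,2^{-3J}$. The bounds for $d=3$ also hold for $d>3$. The assertion follows in every case. □

**Proof of Theorem 4.** Let $f_x=(1-t(x))\psi+t(x)\psi(\cdot-2)$, where $t=0$ on $(1/9,1/3]$ and $t=1$ on $(1/3,1]$. On $[0,1/9]$, let $t$ take the values $1/3$ and $2/3$ according to equally likely labels. Here $\delta=1/27$, so Lemma 4 gives a labeling with $L_n(g_n)\ge1/54$.

The mean of $t$ over $[0,z]$ is continuous in $z$. It is at most $2/9$ for $z=1/3$ and at least $2/3$ for $z=1$. Hence for each $x\le1/9$ there is an $H$ with $p_x=f_x$ and $q(x)\ge1/3$.

For almost every $x>1/9$, take $H=\min\{|x-1/9|,|x-1/3|\}$. Then $p_x=f_x$ and $q(x)\ge H$.

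In both cases, (3) and (4) give $R_n(x,n^{-1/5},H)\le c\,n^{-2/5}q(x)^{-1/2}$. For these choices of $H$, the integral of $q(x)^{-1/2}$ over $[0,1]$ is bounded by an absolute constant. □
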